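\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}

\title{Explaining t-SNE distortion on the circle with a single dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighbor embeddings are standard tools for displaying data that lie along continuous trajectories, but they can deform those trajectories badly. Ma, Li, Hu and Yu proved a theorem of this kind for t-SNE. For $n$ equally spaced points on a circle and a bounded neighborhood size $k$, an optimal embedding with scaling factor $n^\tau$, $0<\tau<1$, has distortion tending to infinity. Their proof cuts the circle into arcs and carries out a long asymptotic comparison. We give a proof of half a page. If the distortion is too small, then the intact circle, dilated to radius $n/(4k)$, improves every term of the objective. The argument yields the explicit lower bound $n^{1-\tau}/(70k)$ on the distortion. A few more lines extend the conclusion to the original Gaussian affinities at fixed perplexity and to approximate optimizers.
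\end{abstract}

\section{Introduction}

Many data sets, including those from single-cell studies of development, are concentrated near curves and cycles. They are often displayed with t-SNE \cite{vdMH}, which places points in the plane so that nearby inputs receive nearby outputs. When each point is given few neighbors, the picture of a smooth curve can be severely deformed. It is therefore useful to know which deformations are forced by the objective function.

Theoretical work has approached t-SNE from several directions. Early results concern its ability to separate clustered data \cite{LS,AHK}, and later ones exhibit features of the input that it exaggerates or loses \cite{BSV,LM}. Another line of work concerns scale. Murray and Pickarski \cite{MP} showed that minimizers of an averaged t-SNE energy have no bounded pointwise limit as the bandwidth shrinks, because a dilation lowers the repulsive energy at little cost in attraction. Calder, Huang, Murray and Pickarski \cite{CHMP} obtained continuum limits after rescaling the embedding by the reciprocal of the bandwidth. For the discrete circle, Ma, Li, Hu and Yu \cite[Theorem~1]{MLHY} proved that an optimal embedding with scaling factor $n^\tau$, $0<\tau<1$, has unbounded distortion. Theirs is the only earlier proof of this theorem that we know. It introduces a map that pulls the circle apart into arcs, and uses four lemmas, three propositions and several auxiliary exponents to compare that map with the optimizer.

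In this note we replace that analysis by two elementary estimates. Comparison with an explicit map is already the strategy of \cite{MLHY}, and the idea of gaining by dilation is due to \cite{MP}, at the scale studied in \cite{CHMP}. Our contribution is to observe that on the circle a single dilation wins term by term. This proves the full theorem, with a rate. We then show that the same comparison applies to the unsimplified t-SNE affinities. No result from these papers is used in the proofs.

\section{Results}

\paragraph{One dilated circle suffices to prove the distortion theorem.}
The t-SNE objective is a weighted sum of the logarithms of embedding affinities $q_{ij}$, taken over pairs of neighbors. On the circle of radius $n/(4k)$, every such affinity exceeds $1/(11kn)$. In an embedding with Lipschitz constant at most $n/(70k)$, each point has $22k$ others within unit distance, and this crowding forces every affinity to be at most $1/(11kn)$. Such an embedding cannot be optimal. The Lipschitz constant is at most the scaling factor $S$ times the distortion $L$, so an optimizer has $L>n/(70kS)$ (Theorem~\ref{thm.main} in Methods).

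\paragraph{The conclusion persists for Gaussian affinities and approximate optimizers.}
The theorem of \cite{MLHY} concerns exact optimizers of a model with nearest-neighbor affinities. For the original affinities with perplexity at most $\rho$, an entropy inequality shows that the dilated circle still does well on average. As a result, every embedding whose objective is within $\Delta$ of the supremum has $L>n/(76e^\Delta\rho^2S)$ once $n$ is large (Theorem~\ref{thm.perp} in Methods). This version does not require the supremum to be attained.

\section{Discussion}

The proof becomes short because the comparison map is allowed a scale of its own. In \cite{MLHY} it is kept at a scale comparable to that of the optimizer, so a small gain from cutting the circle must be isolated from larger terms. At scale $n/k$ the gain is visible in each term, and nothing has to be cut.

The argument also clarifies what the theorem says. An optimizer must stretch some pair of points by a factor of order at least $n/k$, and this becomes large distortion because $S$ is assumed to be much smaller. It does not by itself show that the curve breaks, since the intact dilated circle stretches pairs by the same order. For approximate optimizers an assumption on $S$ is necessary (Section~\ref{sec.perp}). We do not decide whether exact optimizers have unbounded distortion without one.

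\section{Methods}

\subsection{Distortion under Nearest-Neighbor Affinities}

Let $P_n=\{x_1,\dots,x_n\}$, where $x_i=(\cos(2\pi i/n),\sin(2\pi i/n))$. Write $d_{ij}=\min\{|i-j|,\,n-|i-j|\}$ for the number of steps between $x_i$ and $x_j$. Sums over $i\ne j$ run over ordered pairs. For a map $\phi:P_n\to\R^2$, put
\[
w_{ij}(\phi)=\frac{1}{1+\|\phi(x_i)-\phi(x_j)\|^2},\qquad
Z(\phi)=\sum_{i\ne j}w_{ij}(\phi),\qquad
q_{ij}(\phi)=\frac{w_{ij}(\phi)}{Z(\phi)}.
\]
Given input affinities $p_{ij}$, t-SNE seeks to maximize
\begin{equation}\label{obj}
C(\phi)=\sum_{i\ne j}p_{ij}\log q_{ij}(\phi).
\end{equation}
The model of \cite{MLHY} takes, for an integer $k\ge1$,
\begin{equation}\label{pij}
p_{ij}=\begin{cases}1/(2nk)&\text{if }1\le d_{ij}\le k,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
As in that paper, $\phi$ is called bilipschitz with scaling factor $S>0$ and distortion $L\ge1$ if
\begin{equation}\label{bilip}
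S\|x_i-x_j\|\le\|\phi(x_i)-\phi(x_j)\|\le SL\|x_i-x_j\|\qquad\text{for all }i,j.
\end{equation}

\begin{thm}[t-SNE distortion]\label{thm.main}
Let $n>22k$, and let $\phi^*$ maximize \eqref{obj} with the affinities \eqref{pij}. If $\phi^*$ is bilipschitz with scaling factor $S$ and distortion $L$, then
\[
L>\frac{n}{70kS}.
\]
In particular, if $k=O(1)$ and $S=n^\tau$ for some $0<\tau<1$, then $L>n^{1-\tau}/(70k)\to\infty$ as $n\to\infty$.
\end{thm}
\begin{proof}
See Section~\ref{sec.proof1} of the Supplemental Notes.
\end{proof}

The last sentence of Theorem~\ref{thm.main} is Theorem~1 of \cite{MLHY}, now with a rate. The explicit bound gives $L\to\infty$ whenever $kS=o(n)$, so $k$ may also grow. The proof needs only that the $p_{ij}$ are nonnegative, not all zero, and vanish when $d_{ij}>k$. It therefore applies whether $k$ counts the neighbors on each side or the neighbors in total.

\subsection{Distortion under Gaussian Affinities}\label{sec.perp}

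The original algorithm \cite{vdMH} uses bandwidths $\sigma_i>0$ and the affinities
\begin{equation}\label{gauss}
p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad
p_{j|i}=\frac{\exp(-\|x_i-x_j\|^2/2\sigma_i^2)}{\sum_{\ell\ne i}\exp(-\|x_i-x_\ell\|^2/2\sigma_i^2)}.
\end{equation}
The perplexity at $x_i$ is $\exp(-\sum_{j\ne i}p_{j|i}\log p_{j|i})$, which is at least $1$.

\begin{thm}[Bounded perplexity]\label{thm.perp}
Consider \eqref{obj} with the affinities \eqref{gauss}, and suppose that the perplexity at every point is at most $\rho$. Let $\Delta\ge0$ and $n>24e^\Delta\rho^2$. If $C(\phi)\ge\sup C-\Delta$ and $\phi$ is bilipschitz with scaling factor $S$ and distortion $L$, then
\[
L>\frac{n}{76e^\Delta\rho^2S}.
\]
\end{thm}
\begin{proof}
See Section~\ref{sec.proof2} of the Supplemental Notes.
\end{proof}

The order $n/S$ in Theorem~\ref{thm.perp} is best possible when $\rho$ is fixed and $\Delta=\log(11\rho^2)$. Indeed, Gibbs' inequality and $p_{ij}\le1/n$ give $\sup C\le\sum_{i\ne j}p_{ij}\log p_{ij}\le-\log n$. By \eqref{low2} below, the map $x\mapsto nx/4$ is then within $\Delta$ of the supremum. It satisfies \eqref{bilip} for every $S\le n/4$ with $L=n/(4S)$, and in particular with $L=1$ when $S=n/4$.

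\appendix
\bigskip
\begin{center}
{\LARGE Supplemental Notes}
\end{center}

\section{Proof of Theorem~\ref{thm.main}}\label{sec.proof1}

Suppose that $SL\le n/(70k)$, and let $\phi_0(x)=nx/(4k)$. We show that whenever $1\le d_{ij}\le k$,
\begin{equation}\label{chain}
q_{ij}(\phi_0)>\frac{1}{11kn}\ge q_{ij}(\phi^*).
\end{equation}
The only geometric input is that $\|x_i-x_j\|=2\sin(\pi d_{ij}/n)$ lies between $4d_{ij}/n$ and $2\pi d_{ij}/n$.

\paragraph{Lower bound for $\phi_0$.}
The map $\phi_0$ sends points $d$ steps apart to points at distance between $d/k$ and $\pi d/(2k)$. At most two points are $d$ steps from a given point, so
\begin{equation}\label{Z0}
Z(\phi_0)\le 2n\sum_{d=1}^\infty\frac{1}{1+d^2/k^2}\le 2n\int_0^\infty\frac{dt}{1+t^2/k^2}=\pi kn.
\end{equation}
If $1\le d_{ij}\le k$, then $w_{ij}(\phi_0)\ge1/(1+\pi^2/4)$. Since $\pi(1+\pi^2/4)<11$, the first inequality in \eqref{chain} follows.

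\paragraph{Upper bound for $\phi^*$.}
Since $n>22k$, there are $22kn$ ordered pairs with $1\le d_{ij}\le11k$. By \eqref{bilip}, each of them satisfies
\[
\|\phi^*(x_i)-\phi^*(x_j)\|\le\frac{n}{70k}\cdot\frac{22\pi k}{n}<1,
\]
and so contributes at least $1/2$ to $Z(\phi^*)$. Thus $Z(\phi^*)\ge11kn$. Since every $w_{ij}$ is at most $1$, the second inequality in \eqref{chain} follows.

\paragraph{Conclusion.}
By \eqref{chain}, every term of \eqref{obj} with $p_{ij}>0$ is strictly larger at $\phi_0$ than at $\phi^*$. This contradicts the optimality of $\phi^*$, so $SL>n/(70k)$. \qed

\section{Proof of Theorem~\ref{thm.perp}}\label{sec.proof2}

We repeat the comparison, now on average, with $\phi_1(x)=nx/4$. Note that $\sum_{i\ne j}p_{ij}=1$.

\paragraph{Lower bound for $\phi_1$.}
We first recall the argument for a classical entropy inequality, due to Wyner \cite{Wyner}. A shortest arc from $x_i$ to $x_j$ contains $d_{ij}$ points $x_\ell\ne x_i$, and each has $p_{\ell|i}\ge p_{j|i}$. Hence $d_{ij}\le1/p_{j|i}$, and
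\[
\sum_{i\ne j}p_{ij}\log d_{ij}
=\frac1n\sum_i\sum_{j\ne i}p_{j|i}\log d_{ij}
\le\frac1n\sum_i\sum_{j\ne i}p_{j|i}\log\frac1{p_{j|i}}\le\log\rho.
\]
The estimate \eqref{Z0} with $k=1$ gives $Z(\phi_1)\le\pi n$. Also $1/w_{ij}(\phi_1)\le(1+\pi^2/4)d_{ij}^2$ for all $i\ne j$. Therefore $q_{ij}(\phi_1)>1/(11nd_{ij}^2)$, and
\begin{equation}\label{low2}
C(\phi_1)>-\log(11\rho^2n).
\end{equation}

\paragraph{Upper bound for $\phi$.}
Let $m=\lceil11e^\Delta\rho^2\rceil$, so that $m\le12e^\Delta\rho^2<n/2$, and suppose that $SL\le n/(2\pi m)$. Each of the $2mn$ ordered pairs with $1\le d_{ij}\le m$ is then mapped to a pair at distance at most $1$. Thus $Z(\phi)\ge mn$, and
\[
C(\phi)\le-\log(mn)\le-\log(11\rho^2n)-\Delta.
\]

\paragraph{Conclusion.}
Together with \eqref{low2}, this gives $C(\phi)<C(\phi_1)-\Delta$, contrary to the hypothesis. Hence
\[
SL>\frac{n}{2\pi m}\ge\frac{n}{24\pi e^\Delta\rho^2}>\frac{n}{76e^\Delta\rho^2},
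\]
as claimed. \qed

\end{document}
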